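# EVERY PROPER LOWER SEMICONTINUOUS FUNCTION OF TWO OR MORE VARIABLES IS AN AVERAGE OF TWO PROX-REGULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In his study of the nonconvex proximal average, Hare [SIAM J. Optim., 20 (2009)] showed that weighted averages of lower-$C^2$ functions are parametrically prox-regular, and asked about averages of prox-regular functions. Positive answers are known under a qualification condition. We show that without one, only lower semicontinuity survives. For $n\ge2$ and $p>2$, every proper lower semicontinuous function on $\mathbb R^n$ is an average of two everywhere prox-regular functions whose prox-regularity constants grow, on bounded sets, at most like the $p$th power of the subgradient. The decomposition preserves continuity, and local Hölder continuity with exponent $(p-2)/(p-1)$. The restrictions $n\ge2$ and $p>2$, and the Hölder exponent, are all sharp.

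**Key words.** prox-regular function, compatible parameterization, lower-$C^2$ function, sum rule, qualification condition

**AMS subject classifications.** Primary: 49J52, 26B25; Secondary: 90C31, 26B35

## 1. Introduction

All functions in this work take values in $(-\infty,\infty]$, and lsc stands for lower semicontinuous. As in [8], $\hat\partial f$, $\partial f$, and $\partial^\infty f$ denote the regular, limiting, and horizon subdifferentials. A finite function is *lower-$C^2$* on an open set if, near each point of that set, it becomes convex upon adding a multiple of $|\cdot|^2$.

A proper lsc function $f$ is *prox-regular at $\bar x$ for* $\bar v\in\partial f(\bar x)$ [6] if there is $\rho$ such that
$$f(y)\ge f(x)+\langle v,y-x\rangle-\rho|y-x|^2$$
whenever $v\in\partial f(x)$ and $(y,x,f(x),v)$ is close enough to $(\bar x,\bar x,f(\bar x),\bar v)$. It is *prox-regular* if this holds for all such pairs $(\bar x,\bar v)$. A family $f(\cdot,\lambda)$ is *parametrically prox-regular* if the same constant and neighborhood serve for all parameters near the given one.

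Hare's stability theory for the nonconvex proximal average uses the following fact about the family
$$F(x,\lambda):=(1-\lambda)f_0(x)+\lambda f_1(x),\qquad\lambda\in[0,1].\tag{1}$$

**Lemma 1.1** (see [2, Lem. 3.3]). *If $f_0$ and $f_1$ are lower-$C^2$, then $F$ is parametrically prox-regular.*

In [2, section 5] he asks whether prox-regularity of $f_0$ and $f_1$ would be enough. Poliquin and Rockafellar [7] later proved a sum rule for prox-regularity under the qualification condition $\partial^\infty f_0(\bar x)\cap(-\partial^\infty f_1(\bar x))=\{0\}$. Building on it, Hare and Planiden [3, section 5] obtained a parametric version for positively weighted sums, which answers the question in the qualified setting.

It is easy to see that some condition is needed. The functions $\pm\sqrt[3]{x}-|x|$ are prox-regular on $\mathbb R$, since they have no subgradient at $0$, and their midpoint is $-|x|$. This example fails at just one point, so it leaves room for an unqualified result that holds generically, or almost everywhere. We show that such a result exists on the line, and that in higher dimensions the average can be arbitrary.

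To make the statement quantitative we use the following scale.

**Definition 1.2** (order of prox-regularity). A proper lsc function $f$ is *prox-regular of order $p$* if for every bounded set $B$ there is a constant $C$ such that
$$f(y)\ge f(x)+\langle v,y-x\rangle-C(1+|v|^p)|y-x|^2\tag{2}$$
for all $x,y\in B$ and $v\in\partial f(x)$.

Growth conditions of this kind come from the theory of $\varphi$-convex functions [1], where order $2$ already plays a special role. Order $1$ is a form of the primal lower nice property [5]. Inequality (2) implies prox-regularity. Taking $y=\bar x$ shows that it also implies continuity of $f$ along the graph of $\partial f$, so $f$ is continuously prox-regular in the sense of [2].

**Theorem 1.3** (universality). *Let $n\ge2$, $p>2$, $\alpha:=(p-2)/(p-1)$, and $\bar\lambda\in(0,1)$. For every proper lsc function $h$ on $\mathbb R^n$ there are functions $f_0,f_1$, prox-regular of order $p$, such that*
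$$(1-\bar\lambda)f_0+\bar\lambda f_1=h$$
*and the following hold.*

i. *The domains of $\partial f_0$ and $\partial f_1$ are disjoint sets of measure zero.*

ii. *If $h$ is prox-bounded (it majorizes a quadratic), then so are $f_0$ and $f_1$.*

iii. *If $h$ is finite and continuous, then so are $f_0$ and $f_1$, and $\sup|f_i-h|$ can be made as small as desired.*

iv. *If $h$ is locally $\alpha$-Hölder, then so are $f_0$ and $f_1$.*

In particular, $(1-\bar\lambda)\partial f_0(x)+\bar\lambda\partial f_1(x)$ is empty for every $x$, even when $h$ is smooth. Our second result shows that the order, the exponent, and the dimension cannot be improved.

**Theorem 1.4** (sharpness). *Let $\bar\lambda\in(0,1)$, let $f_0,f_1$ be proper and lsc, and suppose that $h=(1-\bar\lambda)f_0+\bar\lambda f_1$ is finite and continuous on $\mathbb R^n$.*

i. *If both $f_i$ are prox-regular of order $2$, then $h$ is lower-$C^2$.*

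ii. *If both $f_i$ are prox-regular of order $p>2$ and locally $\beta$-Hölder with $\beta>(p-2)/(p-1)$, then $h$ is lower-$C^2$.*

iii. *If $n=1$ and both $f_i$ are prox-regular, then $h$ is lower-$C^2$ on a dense open set.*

The functions in Theorem 1.3 are series of Takagi type. The graph of each has a dense network of sharp valleys, and the valleys of one run along the ridges of the other. Subgradients exist only on the valley floors, and there the roughness of $h$ is carried by the other function.

Section 2 constructs the two networks, and section 3 splits $h$ along them. In section 4 we prove Theorem 1.3 and two corollaries on parameterized families. Theorem 1.4 is proved in section 5, and section 6 lists some remaining questions.

## 2. Two interlocking networks

Fix $p>2$ and $\alpha=(p-2)/(p-1)$, so that $(1-\alpha)(p-1)=1$. Let $M$ be the least odd integer with $M^{1-\alpha}\ge258$, and put $\ell_k:=M^{-k}$.

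The *level-$k$ grid* is $\ell_k\mathbb Z^2$. Its point $\ell_k(\mu,\nu)$ is a *0-node* if $\mu,\nu$ are both even, a *1-node* if both are odd, and a *midpoint* otherwise. As $M$ is odd, an $i$-node remains an $i$-node at all later levels. An *$i$-link* of level $k$ is a closed segment of length $2\ell_k$ joining two $i$-nodes of that level.

A *branch of color $i$ and generation $k\ge1$* will be a level-$k$ $i$-link with one endpoint removed. The removed endpoint is its *mouth*, and we orient the branch away from the mouth. The branches of color $i$ and generation $0$ are the lines making up
$$Z_0^i:=\mathbb R\times(2\mathbb Z+i).$$
They have no mouths.

**Lemma 2.1** (the networks). *There are closed sets $Z_k^i\subset\mathbb R^2$ and functions $w_k^i:\mathbb R^2\to[0,1]$, for $i\in\{0,1\}$ and $k\ge0$, with the following properties.*

(a) *$Z_k^0\cap Z_k^1=\emptyset$, and $Z_k^i$ contains all level-$k$ $i$-nodes. For $k\ge1$, $Z_k^i$ is the disjoint union of $Z_{k-1}^i$ and a family of branches of color $i$ and generation $k$.*

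(b) *$w_k^0+w_k^1=1$. The function $w_k^i$ is $(2/\ell_k)$-Lipschitz, vanishes on $Z_k^i$, and satisfies $w_k^i\ge\operatorname{dist}(\cdot,Z_k^i)/(2\ell_k)$.*

(c) *Along each branch in* (a) *of color $i$ and generation $k\ge1$, the functions $w_j^i$ with $j<k$ are $C^2$ in arc length, and*
$$|(w_j^i)''|\le\frac{2}{\ell_j\ell_k},\qquad (w_{k-1}^i)'\ge\frac1{16\,\ell_{k-1}}.$$

The pairing used below is the one behind Temperley's correspondence between dominoes and dual trees; see [4].

*Proof.* At each level we give the $i$-nodes color $i$ and assign a color in $\{0,1\}$ to each midpoint. We let $Z_k^i$ consist of the $i$-nodes and those $i$-links whose centers have color $i$. A 0-link and a 1-link can meet only at a common center, so $Z_k^0$ and $Z_k^1$ are disjoint. At level $0$ we give $(\mu,\nu)$ the color $\nu\bmod2$.

*The functions.* Suppose that level $k$ is colored. Every grid square has a 0-node and a 1-node at opposite corners. Rescale it to $[0,1]^2$, with coordinates $(\xi,\zeta)$. After a symmetry of the square, and possibly an exchange of the two colors, the 0-node is the origin and one of two cases occurs.

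- *Straight square.* The side $\xi=0$ lies in $Z_k^0$ and the side $\xi=1$ lies in $Z_k^1$. We set $w_k^0:=\xi$.
- *Corner square.* The sides $\xi=0$ and $\zeta=0$ lie in $Z_k^0$, and $Z_k^1$ meets the square only at $(1,1)$. We let $w_k^0$ be the Hamacher product $T:=\xi\zeta/\Delta$, where $\Delta:=\xi+\zeta-\xi\zeta$ and $T(0,0):=0$.

Put $w_k^1:=1-w_k^0$. On each side of a square, $w_k^0$ is the affine interpolant of the colors of the endpoints, so the definitions on adjacent squares agree. We have $\max\{\xi,\zeta\}\le\Delta\le\xi+\zeta$, and
$$\tfrac12\min\{\xi,\zeta\}\le T\le\min\{\xi,\zeta\},\qquad T_\xi=\frac{\zeta^2}{\Delta^2}\le1,\qquad |T_{\xi\xi}|\le\frac2\zeta,\tag{3}$$
with symmetric formulas in $\zeta$. In particular, $1-T\ge\max\{1-\xi,1-\zeta\}$. This gives (b).

*The next level.* Give color $i$ to the level-$(k+1)$ grid points on $Z_k^i$. This agrees with the colors of the nodes because $M$ is odd. The $i$-links centered at these points lie in $Z_k^i$ and cover its links.

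Index the level-$(k+1)$ points of a normalized square by $(\mu,\nu)\in\{0,\dots,M\}^2$. We partition those outside $Z_k^0\cup Z_k^1$ into pairs, with $1\le m\le(M-1)/2$.

- In a straight square, use the pairs $\{(2m-1,\nu),(2m,\nu)\}$ for all $\nu$.
- In a corner square, use these pairs for $\nu\ge2m-1$, and the pairs $\{(\mu,2m-1),(\mu,2m)\}$ for $\mu\ge2m+1$.

In the second case, a point of $\{1,\dots,M\}^2\setminus\{(M,M)\}$ is paired horizontally if $\lceil\mu/2\rceil\le\lceil\nu/2\rceil$ and vertically otherwise. On any side whose endpoints have different colors, the interior points are paired consecutively along that side. Hence adjacent squares produce the same pairs there.

Each pair consists of a node and a midpoint. Give the midpoint the color $i$ of the node. Take the $i$-link centered at that midpoint, and remove the endpoint that is not in the pair. The result is a branch of generation $k+1$.

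Distinct $i$-links of one level meet only at nodes, and each new branch contains just the node of its own pair. Therefore the new branches are disjoint from each other and from $Z_k^i$. Together with $Z_k^i$ they make up $Z_{k+1}^i$, which proves (a).

In the normalized square, branches of color $0$ point in a positive coordinate direction and branches of color $1$ in a negative one. So $w_k^i$ increases along a new branch of color $i$. In a straight square the normalized rate is $1$. In a corner square we have $\xi\le3\zeta$ on horizontal branches and $\zeta\le\xi$ on vertical ones, so the rate is at least $1/16$ by (3).

Finally, a branch of generation $k$ lies in one level-$j$ square for each $j<k$. If that square is straight, $w_j^i$ is affine there. If it is a corner square, we may assume by symmetry that the branch is horizontal. Its normalized height is either $\zeta=0$, where $T$ vanishes, or at least $\ell_k/\ell_j$. Now (3) completes the proof of (c). □

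From here on, "branch" refers only to the branches of these networks. Distinct branches are disjoint. The sets $D^i:=\bigcup_kZ_k^i$ are disjoint, dense, and of measure zero.

## 3. Splitting a function along the networks

Let $\pi:\mathbb R^n\to\mathbb R^2$ be the projection onto the first two coordinates. We regard functions on $\mathbb R^2$ as functions on $\mathbb R^n$ by composing with $\pi$.

The construction involves a parameter $A\ge1$. In sections 3 and 4, $C$ and $c$ denote positive constants that depend only on $n$ and $\alpha$ and may change from line to line. They never depend on $A$, on $h$, or on the level. We impose finitely many lower bounds on $A$ in terms of such constants.

**Lemma 3.1** (smooth increments). *Let $h\ge0$ be proper and lsc. There are smooth functions $\eta_k$ with $\sum_{k\ge0}\eta_k=h+\gamma$, where the constant $\gamma>0$ is independent of $h$, such that $V_k:=\eta_k/\ell_k$ satisfies*
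$$V_k\ge A\ell_k^{\alpha-1},\qquad\sum_{j<k}V_j\le\frac{V_k}{128},\tag{4}$$
*and*
$$|\nabla\eta_k|\le C\ell_k^{\alpha-1},\qquad|\nabla^2\eta_k|\le C\ell_k^{\alpha-2}.\tag{5}$$
*If $h$ is locally $\alpha$-Hölder, then $\eta_k/\ell_k^\alpha$ is bounded on bounded sets, uniformly in $k$.*

*Proof.* The Pasch–Hausdorff envelopes
$$h_k(x):=\inf_y\{h(y)+\ell_k^{\alpha-1}|y-x|\}$$
are $\ell_k^{\alpha-1}$-Lipschitz and increase pointwise to $h$. Let $g_k$ be a standard mollification of $h_k$ at radius $\ell_k$. Then $|g_k-h_k|\le\ell_k^\alpha$, and $g_k$ obeys the bounds (5). With $g_{-1}:=0$ and $\kappa:=129/M\le M^{-\alpha}/2$, define
$$b_k:=g_k-g_{k-1}+(2A+1+M)\ell_k^\alpha,\qquad\eta_k:=(1-\kappa)\sum_{j=0}^k\kappa^{k-j}b_j.$$
We have $b_k\ge2A\ell_k^\alpha$, so $\eta_k\ge A\ell_k^\alpha$ and $V_{k+1}\ge129V_k$. This gives (4). The bounds (5) pass from $g_k$ to $b_k$ and then to $\eta_k$. Since all terms are positive,
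$$\sum_k\eta_k=\sum_kb_k=h+(2A+1+M)\sum_k\ell_k^\alpha.$$

Suppose that $h$ is locally $\alpha$-Hölder and that $x$ ranges over a bounded set. The infimum defining $h_k(x)$ may be restricted to $|y-x|\le h(x)$. Hence, for a suitable Hölder constant $L$,
$$0\le h(x)-h_k(x)\le\sup_{d\ge0}\,(Ld^\alpha-\ell_k^{\alpha-1}d)\le L^{1/(1-\alpha)}\ell_k^\alpha.$$
So $b_k/\ell_k^\alpha$ is bounded there. The same follows for $\eta_k/\ell_k^\alpha$, because $\kappa M^\alpha\le1/2$. □

The series $\sum_k\eta_kw_k^i$ already split $h+\gamma$. To obtain prox-regularity at the junctions, we add corrections that make every branch leave its mouth with infinite slope.

Fix smooth nonincreasing functions $\chi,\theta:[0,\infty)\to[0,1]$ such that

- $\chi=1$ on $[0,1/16]$ and $\chi=0$ on $[1/8,\infty)$;
- $\theta=1$ on angles up to $45^\circ$ and $\theta=0$ on angles of $60^\circ$ or more.

Let $e$ be a branch of generation between $1$ and $j$, with mouth $a$ and unit direction $\tau$. Set $\sigma_{e,j}(a):=0$ and, for $z\ne a$,
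$$\sigma_{e,j}(z):=|z-a|^\alpha\,\chi\big(|z-a|/\ell_j\big)\,\theta\big(\angle(z-a,\tau)\big).$$
For branches of generation $0$ set $\sigma_{e,j}:=0$. Define
$$\psi_j^i:=\sum_e(\sigma_{e,j}-\sigma_{e,j+1}),$$
where $e$ runs over the branches of color $i$ and generation at most $j$.

Each summand is smooth, nonnegative, and supported where $\ell_{j+1}/16\le|z-a|\le\ell_j/8$. The mouths are level-$j$ $i$-nodes, and at most four branches share a mouth. Consequently
$$|\nabla^m\psi_j^i|\le C\ell_j^{\alpha-m},\qquad m=0,1,2.\tag{6}$$

Our two summands are
$$u_i:=\sum_{j\ge0}t_j^i,\qquad t_j^i:=\eta_jw_j^i+\psi_j^i-\psi_j^{1-i}.\tag{7}$$
When the color $i$ is fixed, we write $S_k:=\sum_{j<k}t_j^i$ and $R_k:=\sum_{j\ge k}t_j^i$.

**Lemma 3.2** (properties of the splitting). *For $A$ large enough, $0\le t_j^i\le\eta_j$, the functions $u_i$ are proper and lsc, and $u_0+u_1=h+\gamma$. Moreover, the following hold for each color $i$.*

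(a) *If $e$ is a branch of color $i$ and generation at most $k$, then $R_k=\sigma_{e,k}$ on $\pi^{-1}(e)$.*

(b) *For such $e$ and any $j\ge k$, we have $R_k\ge\sigma_{e,k}+\frac12\eta_jw_j^i$ on $\mathbb R^n$. If $e'\ne e$ has color $i$ and generation at most $j$, then also $R_k\ge\sigma_{e,k}+\sigma_{e',j}$.*

(c) *For all $x,y\in\mathbb R^n$,*
$$|S_k(y)-S_k(x)|\le\tfrac1{32}V_k(x)|y-x|,\qquad|S_{k+1}(y)-S_{k+1}(x)|\le3V_k(x)|y-x|.$$

*Proof.* The support of $\psi_j^{1-i}$ lies within $\ell_j/8$ of $Z_j^{1-i}$, so $w_j^i\ge3/4$ there. By (4) and (6), for large $A$,
$$\psi_j^{1-i}\le\tfrac12\eta_jw_j^i,\qquad\text{and hence}\qquad t_j^i\ge\tfrac12\eta_jw_j^i+\psi_j^i\ge0.\tag{8}$$
Thus $u_i$ is lsc. The identity $t_j^0+t_j^1=\eta_j$ gives $t_j^i\le\eta_j$ and $u_0+u_1=h+\gamma$. Since $\sigma_{e,j}\to0$ pointwise as $j\to\infty$, summing (8) and telescoping gives (b).

Let $j\ge k$. On $e\subset Z_j^i$ both $w_j^i$ and $\psi_j^{1-i}$ vanish. Suppose that the summand of $\psi_j^i$ belonging to a branch $e'$, with mouth $a'$, is nonzero at $z\in e$. Then $z$ lies on a level-$j$ grid line within $\ell_j/8$ of the grid point $a'$. So $z-a'$ is parallel to an axis, and the angle condition forces $z\in e'$. Hence $e'=e$, and (a) follows by telescoping. In particular $u_i=0$ on $\pi^{-1}(Z_0^i)$, so $u_i$ is proper.

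Lemma 2.1(b), (5), and (6) give
$$|t_j^i(y)-t_j^i(x)|\le\big(2V_j(x)+C\ell_j^{\alpha-1}\big)|y-x|.\tag{9}$$
For large $A$ the coefficient is at most $\frac52V_j(x)$, and (c) follows from (4). □

## 4. Prox-regularity of the summands

Fix a color $i$ and write $u=u_i$. We show first that $u$ has no regular subgradients off its network, and then that it rises steeply as one moves away from a branch.

**Lemma 4.1** (points off the network). *For $A$ large enough, $\hat\partial u(x)=\emptyset$ whenever $\pi x\notin D^i$.*

*Proof.* We may assume $u(x)<\infty$. Put $z=\pi x$ and fix $k$. Let $z_k$ be a point of $Z_k^i$ nearest to $z$, let $e$ be its branch, and put $d:=|z-z_k|\in(0,2\ell_k]$.

We claim that there is $q\in Z_k^i$ with $|q-z|\le2d$ such that the point $y$, obtained from $x$ by replacing $z$ with $q$, satisfies
$$R_k(y)\le\sigma_{e,k}(z)+C\ell_k^{\alpha-1}d.\tag{10}$$
If $\sigma_{e,k}(z_k)=0$, take $q=z_k$ and use Lemma 3.2(a). Otherwise $e$ has a mouth $a$, and $s:=|z_k-a|$ lies in $(0,\ell_k/8)$. Then $z_k$ is interior to $e$, so $z-z_k$ is perpendicular to $e$.

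If $s\le d$, take $q=a$. Every $\sigma_{e',k}$ vanishes at the level-$k$ nodes, so $R_k(y)=0$ by Lemma 3.2(a).

If $s>d$, take $q=z_k$. The vector $z-a$ makes an angle below $45^\circ$ with $e$, and $s\le|z-a|\le s+d$. Therefore
$$\sigma_{e,k}(z)\ge s^\alpha\chi\big((s+d)/\ell_k\big)\ge\sigma_{e,k}(z_k)-C\ell_k^{\alpha-1}d.$$
This proves (10).

By Lemmas 3.2(b) and 2.1(b), $R_k(x)\ge\sigma_{e,k}(z)+V_k(x)d/4$. Combining this with (10) and Lemma 3.2(c), we obtain for large $A$
$$u(x)-u(y)\ge\Big(\frac14-\frac1{16}-\frac CA\Big)V_k(x)\,d\ge\frac{V_k(x)}{16}\,|y-x|.$$
As $k\to\infty$ we have $0<|y-x|\to0$ and $V_k(x)\to\infty$. This excludes a regular subgradient at $x$. □

**Lemma 4.2** (growth away from a branch). *Let $e$ be a branch of color $i$ and generation $k$. Let $y\in\mathbb R^n$, let $z'$ be the point of $\operatorname{cl}e$ nearest to $z:=\pi y$, and suppose that $d:=|z-z'|\le\ell_k/32$. If $e$ has a mouth $a$, suppose also that $|z'-a|\ge2d$. Then*
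$$R_k(y)\ge\sigma_{e,k}(z)+c\,d^\alpha.$$

*Proof.* By Lemma 3.2(b) we may assume $d>0$. Choose $j\ge k$ with $\ell_{j+1}<32d\le\ell_j$. If $\operatorname{dist}(z,Z_j^i)\ge d/2$, then
$$\tfrac12\eta_j(y)w_j^i(z)\ge\tfrac18\ell_j^{\alpha-1}d\ge c\,d^\alpha,$$
and Lemma 3.2(b) gives the result.

Otherwise there is $q\in Z_j^i$ with $|q-z|<d/2$. This point is not in $\operatorname{cl}e$, so it lies in a branch $e'\ne e$ of generation at most $j$. Choose level-$j$ $i$-links in $\operatorname{cl}e$ and $\operatorname{cl}e'$ that contain $z'$ and $q$, respectively. They are distinct edges of a square lattice of mesh $2\ell_j$, at distance less than $3d/2$. Hence they share an endpoint $a'$ and form a right or straight angle there. It follows that
$$\max\{|a'-z'|,|a'-q|\}\le|q-z'|<3d/2.$$

So $a'$ is not the mouth of $e$, and thus $a'\in e$. Since branches are disjoint, $a'$ must be the mouth of $e'$.

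Now $d\le|z-a'|<2d\le\ell_j/16$. Also, $z$ is within $d/2$ of the ray from $a'$ along $e'$, so $z-a'$ makes an angle below $30^\circ$ with $e'$. Therefore $\sigma_{e',j}(z)=|z-a'|^\alpha\ge d^\alpha$, and Lemma 3.2(b) applies again. □

**Proposition 4.3** (the subgradient inequality). *For $A$ large enough, $\partial u=\hat\partial u$, and $u$ satisfies* (2) *on all of $\mathbb R^n$ with a single constant $C$.*

*Proof.* It suffices to prove (2) for $v\in\hat\partial u(x)$. The inequality then passes to limiting subgradients and shows that they are regular. By Lemma 4.1, $x$ lies in $E:=\pi^{-1}(e)$ for a branch $e$ of color $i$ and some generation $k$.

Given $y$, let $y'$ be its projection onto the convex set $\operatorname{cl}E$. Put $r:=|y-x|$ and $d:=|y-y'|$. Both $d$ and $|y'-x|$ are at most $r$. We will use the elementary inequality
$$c\,d^\alpha-C|v|d\ge-C'|v|^pd^2,\tag{11}$$
where $C'$ depends on $c$, $C$, and $p$. It holds because the left side is negative only if $1<(C|v|/c)^{p-1}d$.

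*Generation $0$.* Here $E$ is a hyperplane on which $u=0$. So $v$ is normal to $E$, and $\langle v,y-x\rangle\le|v|d$. If $d\le1/32$, then (2) follows from Lemma 4.2 and (11). If $d>1/32$, it follows from $u(y)\ge0$ and $|v|d\le32|v|d^2$.

*Generation $k\ge1$.* Let $a$ be the mouth of $e$ and $\tau$ its direction. Put
$$s:=|\pi x-a|\in(0,2\ell_k],\qquad V:=V_{k-1}(x),\qquad\Lambda:=V+s^{\alpha-1}.$$
On $E$ we have $u=S_{k-1}+t_{k-1}^i+\sigma_{e,k}$, and this restriction is $C^2$. We bound the derivatives of the three terms at $x$ in the direction $\tau$.

- By Lemma 3.2(c), the first is at least $-V/32$.
- By Lemma 2.1(c), (5), and (6), the second is at least $V/16-C\ell_{k-1}^{\alpha-1}$.
- The third is $\frac{d}{ds}\big(s^\alpha\chi(s/\ell_k)\big)\ge\alpha s^{\alpha-1}-C\ell_k^{\alpha-1}$.

Since $\ell_k^{\alpha-1}\le MV/A$, their sum is at least $V/64+\alpha s^{\alpha-1}$ for large $A$. The direction $-\tau$ is feasible in $E$ at $x$, so $\langle v,\tau\rangle$ is at least this sum. Using $1/s=(s^{\alpha-1})^{p-1}$, we conclude that
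$$\Lambda\le C|v|,\qquad 1/s\le C|v|^{p-1}.\tag{12}$$

Suppose first that $r\ge s/64$. We have $u(y)\ge S_k(y)$ and $u(x)\le S_k(x)+s^\alpha$. Lemma 3.2(c) and (12) give
$$u(y)-u(x)-\langle v,y-x\rangle\ge-3Vr-s^\alpha-|v|r\ge-C|v|r\ge-C|v|^pr^2.$$

Now suppose that $r<s/64$, so that $d\le\ell_k/32$. On the closed ball of radius $r$ about $x$, the planar distance to $a$ is at least $s/2$. On this ball we also have $\eta_j\le C\eta_j(x)$ for $j<k$, by (4) and (5). By Lemma 2.1(c) and (4)–(6), the Hessian of $u|_E$ on $[x,y']$ is bounded by
$$C\sum_{j<k}\Big(\frac{V_j(x)}{\ell_k}+\ell_j^{\alpha-2}\Big)+Cs^{\alpha-2}\le\frac{C\Lambda}{s}\le C|v|^p.$$
The derivative of $u|_E$ at $x$ along $y'-x$ is at least $\langle v,y'-x\rangle$. Hence
$$u(y')\ge u(x)+\langle v,y'-x\rangle-C|v|^pr^2.\tag{13}$$

On the same ball, both $S_k$ and $\sigma_{e,k}$ are $C\Lambda$-Lipschitz. Lemma 4.2 applies because $|\pi y'-a|\ge s/2\ge2d$. Together with Lemma 3.2(a), it yields
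$$u(y)-u(y')\ge c\,d^\alpha-C\Lambda d.\tag{14}$$
By (11) and (12), this implies $u(y)\ge u(y')+\langle v,y-y'\rangle-C|v|^pr^2$. Combining this with (13) proves (2). □

*Proof of Theorem 1.3.* Since $h$ is bounded below on bounded sets, it has a $C^\infty$ minorant $\varphi$. Fix $\delta>0$. If $h$ is finite and continuous, choose $\varphi$ with $h-\delta\le\varphi\le h$. Otherwise, choose $\varphi$ quadratic whenever $h$ is prox-bounded.

Apply (7) to $(h-\varphi)/\delta$. With $\lambda_0:=1-\bar\lambda$ and $\lambda_1:=\bar\lambda$, set
$$f_i:=\varphi-\delta\gamma+\frac{\delta}{\lambda_i}u_i.$$
Then $\lambda_0f_0+\lambda_1f_1=h$. Positive scaling and addition of a smooth function preserve Definition 1.2, so both $f_i$ are prox-regular of order $p$ by Proposition 4.3. That proposition and Lemma 4.1 also give $\operatorname{dom}\partial f_i\subset\pi^{-1}(D^i)$, which proves i.

If $h$ is finite and continuous, then $u_0$ and $u_1$ are lsc with a finite continuous sum, so both are continuous. In this case $0\le u_i\le1+\gamma$, and so $|f_i-h|\le\delta(1+\gamma)(1+1/\lambda_i)$. This proves iii, and also ii for such $h$. For other $h$, statement ii follows from $f_i\ge\varphi-\delta\gamma$.

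Finally, suppose that $h$ is locally $\alpha$-Hölder. On any bounded set, Lemma 3.1, the bound $0\le t_j^i\le\eta_j$, and (9) provide $L$ such that
$$|t_j^i(y)-t_j^i(x)|\le L\min\{\ell_j^\alpha,\ \ell_j^{\alpha-1}|y-x|\}.$$
Summing separately over $\ell_j\le|y-x|$ and $\ell_j>|y-x|$ proves iv. □

Theorem 1.3 prescribes the family (1) at one weight. We can also make it fail at all interior weights at once.

**Corollary 4.4** (failure at every interior weight). *Let $n\ge2$ and $p>2$. There are locally $\alpha$-Hölder functions $f_0,f_1$, prox-regular of order $p$, such that for every $\lambda\in(0,1)$ the function $F(\cdot,\lambda)$ fails to be prox-regular at a dense set of points.*

*Proof.* Let $g$ be a convex Lipschitz function on $\mathbb R$ whose kinks are exactly the rationals. Apply the construction with $h(x)=-g(x_1)-g(x_2)$ and $\bar\lambda=1/2$. By symmetry, assume $\lambda\le1/2$. Then
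$$G:=F(\cdot,\lambda)=(1-2\lambda)f_0+2\lambda h.$$
It suffices to find a dense set of points with $\hat\partial G(x)=\emptyset\ne\partial G(x)$. For $\lambda=1/2$, the kinks of $h$ form such a set.

Let $\lambda<1/2$, and let $e$ be a branch of color $0$ and positive generation. Take a relative interior point $x$ of $E=\pi^{-1}(e)$ whose coordinate along $e$ is rational. As $e$ varies, such points are dense in $\mathbb R^n$. Since $f_0|_E$ is $C^2$ and $h|_E$ has a concave kink at $x$, we have $\hat\partial G(x)=\emptyset$.

At nearby points of $E$ whose coordinate along $e$ is irrational, $G|_E$ is differentiable, with bounded gradients. These gradients are regular subgradients of $G$, because the term $c\,d^\alpha$ in (14) dominates all Lipschitz terms for small $d$. Passing to a limit gives $\partial G(x)\ne\emptyset$. □

**Corollary 4.5** (parameterized functions). *For $n\ge2$, every proper lsc function $H$ on $\mathbb R^n\times\mathbb R^m$ is the sum of two proper lsc functions that are parametrically prox-regular in $x\in\mathbb R^n$, with parameter $\lambda\in\mathbb R^m$.*

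*Proof.* Subtract a smooth minorant and perform the construction in $\mathbb R^{n+m}$. The estimates leading to Proposition 4.3 use only properties (4) and (5) of the $\eta_k$. Every slice $\eta_k(\cdot,\lambda)$ has these properties. So $u_i(\cdot,\lambda)$ satisfies (2) with a constant independent of $\lambda$. After the smooth term is restored, (2) holds uniformly on bounded sets of points and parameters. □

## 5. Sharpness of the order, the exponent, and the dimension

We use two standard facts about a finite continuous function $f$: the graph of $\partial f$ is closed, and its domain is dense [8, Chap. 8].

**Proposition 5.1** (order and modulus of continuity). *Let $f$ be finite and prox-regular of order $p\ge2$, and put $\alpha=(p-2)/(p-1)$. Suppose that $|f(y)-f(x)|=o(|y-x|^\alpha)$ as $|y-x|\to0$, uniformly on bounded sets. Then $f$ is lower-$C^2$.*

For $p=2$ the hypothesis on the modulus is just continuity.

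*Proof.* Let $B$ be an open ball, and let $C\ge1$ serve in (2) on the closed $1$-neighborhood of $B$. For $x\in B$ and $v\in\partial f(x)$ with $|v|\ge1$, take $y=x+v/(4C|v|^p)$. Then
$$|y-x|=\frac{|v|^{1-p}}{4C},\qquad f(y)-f(x)\ge\frac{|v|^{2-p}}{8C}\ge\frac{|y-x|^\alpha}{8C}.$$
The hypothesis therefore bounds $|v|$ uniformly on $B$. By density and closedness, $\partial f(x)\ne\emptyset$ for every $x\in B$. Now (2) shows that, for a fixed $\rho$, the function $f+\rho|\cdot|^2$ has a supporting affine function on $B$ at each point of $B$. It is therefore convex on $B$. □

**Proposition 5.2** (functions of one variable). *A finite continuous prox-regular function $f$ on $\mathbb R$ is lower-$C^2$ on a dense open set.*

*Proof.* Fix a nondegenerate compact interval $I$. For $N\ge0$ the set
$$\Gamma_N:=\{(x,v):x\in I,\ v\in\partial f(x),\ |v|\le N\}$$
is compact. Let $K_N$ be its projection onto $I$. Covering $\Gamma_N$ by finitely many neighborhoods from the definition of prox-regularity, and using the boundedness of $f$ on $I$, we find $\rho_N$ such that
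$$f(y)\ge f(x)+v(y-x)-\rho_N|y-x|^2\qquad\text{for }(x,v)\in\Gamma_N,\ y\in I.\tag{15}$$
If some $K_N$ contains an open interval, then $f+\rho_N|\cdot|^2$ is convex on that interval, which is what we need. Assume that no $K_N$ does.

Let $\bar x\in\operatorname{int}I$ and $\bar v\in\partial f(\bar x)$. Choose $N>|\bar v|$ and $r>\rho_N$. For $w$ near $\bar v$, let $y(w)$ minimize $f(y)+r|y-\bar x|^2-wy$ over $I$. By (15),
$$|y(w)-\bar x|\le\frac{|w-\bar v|}{r-\rho_N}.$$
So $y(w)$ is interior to $I$, and the pair $\big(y(w),\,w-2r(y(w)-\bar x)\big)$ belongs to $\Gamma_N$. Adding (15) for two such pairs gives
$$2(r-\rho_N)|y(w)-y(w')|\le|w-w'|.$$

Thus $y(\cdot)$ maps an interval continuously into $K_N$, and so it is constant. Hence $y(w)=\bar x$ and $w\in\partial f(\bar x)$ for all $w$ near $\bar v$.

The set $\partial f(\bar x)$ is therefore both open and closed, so it equals $\mathbb R$, and $\bar x\in K_0$. Such points $\bar x$ are dense in $I$, and $K_0$ is closed. This gives $K_0=I$, a contradiction. □

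*Proof of Theorem 1.4.* Both $f_i$ are finite. Each is a positive multiple of the difference between $h$ and an lsc function, so each is also upper semicontinuous, and hence continuous. Statements i and ii follow by applying Proposition 5.1 to $f_0$ and $f_1$. Statement iii follows from Proposition 5.2 by intersecting two dense open sets. □

## 6. Conclusions

These results locate the limit of Lemma 1.1 on the scale of Definition 1.2. For finite continuous functions, the lemma holds up to order $2$, because such functions are already lower-$C^2$. At every higher order, and in every dimension $n\ge2$, the average at a prescribed interior weight can be any continuous function. If extended-valued summands are allowed, it can be any proper lsc function. Thus, without further hypotheses, minimizing a sum of two prox-regular functions of several variables is as general a problem as minimizing an lsc function.

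We leave two questions open. First, we have considered only power growth in (2), and it would be interesting to find the threshold among finer rates such as $|v|^2\log^a(2+|v|)$. Second, Theorem 1.4(iii) gives a necessary condition in one variable, but we do not have a characterization of the averages in that case.

## References

[1] M. Degiovanni, A. Marino, and M. Tosques, *Evolution equations with lack of convexity*, Nonlinear Anal., 9 (1985), pp. 1401–1443.

[2] W. L. Hare, *A proximal average for nonconvex functions: A proximal stability perspective*, SIAM J. Optim., 20 (2009), pp. 650–666.

[3] W. L. Hare and C. Planiden, *Parametrically prox-regular functions*, J. Convex Anal., 21 (2014), pp. 901–923.

[4] R. W. Kenyon, J. G. Propp, and D. B. Wilson, *Trees and matchings*, Electron. J. Combin., 7 (2000), R25.

[5] R. A. Poliquin, *Integration of subdifferentials of nonconvex functions*, Nonlinear Anal., 17 (1991), pp. 385–398.

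[6] R. A. Poliquin and R. T. Rockafellar, *Prox-regular functions in variational analysis*, Trans. Amer. Math. Soc., 348 (1996), pp. 1805–1838.

[7] R. A. Poliquin and R. T. Rockafellar, *A calculus of prox-regularity*, J. Convex Anal., 17 (2010), pp. 203–210.

[8] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
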